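\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{An Elementary Proof of Consistency for the Fr\'echet Covariance\\
of Random Objects in Multiple Metric Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This manuscript concerns the Fr\'echet covariance, which Fout \& Fosdick introduced to measure dependence between random objects in two bounded metric spaces.
We give a short proof of their theorem that the sample covariance is consistent.
The proof rounds the data to finitely many points and applies the law of large numbers for real random variables.
It uses no earlier result on Fr\'echet means and no empirical process theory.
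The same argument gives almost sure convergence, with finite second moments in place of boundedness.
\end{abstract}

\section{Introduction}

Data such as networks and probability distributions are often analyzed through their distances alone, with the Fr\'echet mean~\cite{frechet} serving as a center.
When each subject is observed in several metric spaces, one can also ask whether a large deviation from the center in one space accompanies a large deviation in another.
Fout \& Fosdick~\cite{fout} defined the Fr\'echet covariance for this purpose and built MANOVA tests from it.
Their main theorem says that its sample version is consistent.

The difficulty in that theorem is that distances are measured from sample means, which depend on the data and could lie anywhere in the space.
The original proof deals with this by quoting consistency of the sample Fr\'echet mean, a result obtained from empirical process theory.
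Our aim is a proof which includes this step and is still short.
It rests on one observation.
If a random object takes finitely many values, then eventually the probability of each value is at most slightly more than its sample frequency.
These finitely many inequalities can be multiplied by any nonnegative weights and summed, even by weights that depend on the data, such as squared distances to the sample mean.

We first review the definitions and the earlier arguments.
We then turn the observation into Lemma~\ref{lem:round} and state the consistency theorem.
That lemma and Appendix~\ref{app:proof} make up the entire proof.

\section{Fr\'echet Means and Covariance in Metric Spaces}
\label{sec:review}

We keep close to the notation of~\cite{fout}.
Let $\Omega_s$ and $\Omega_{s'}$ be metric spaces, with both metrics written $d$.
Let $(X_s,X_{s'})\in\Omega_s\times\Omega_{s'}$ be a pair of random objects, and let $(X_{si},X_{s'i})$, $i\geq1$, be independent copies of the pair.
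For $*\in\{s,s'\}$ and $\omega\in\Omega_*$, define the root mean square distances
\begin{align}
    F_*(\omega)=\left(E[d^2(X_*,\omega)]\right)^{1/2},
    \qquad
    F_{*n}(\omega)=\Big(\frac1n\sum_{i=1}^n d^2(X_{*i},\omega)\Big)^{1/2}.
\end{align}
We suppose throughout that $F_*$ is finite, which is automatic in the bounded spaces of~\cite{fout}.
A population Fr\'echet mean $\mu_*$ minimizes $F_*$, and a sample Fr\'echet mean $\hat\mu_*$ minimizes $F_{*n}$.
The population and sample Fr\'echet covariances are
\begin{align}
    \sigma_{ss'}=E[d(X_s,\mu_s)\,d(X_{s'},\mu_{s'})],
    \qquad
    \widehat\sigma_{ss'}=\frac1n\sum_{i=1}^n d(X_{si},\hat\mu_s)\,d(X_{s'i},\hat\mu_{s'}).
\end{align}

We use the customary conventions that estimators are measurable, and that a random object is a Borel measurable map lying almost surely in a separable subset of its space.
Separability is implicit in~\cite{fout}, since the results it relies on~\cite{petersen,dubey} are set in totally bounded spaces.
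Appendix~\ref{app:sep} explains why this convention is no real restriction, and why it cannot simply be omitted.

Fout \& Fosdick split $\widehat\sigma_{ss'}-\sigma_{ss'}$ into three terms, and control two of them by the convergence $d(\hat\mu_*,\mu_*)\overset{p}\rightarrow0$.
Dubey \& M\"uller~\cite{dubey} had reduced consistency of the Fr\'echet variance to the same fact.
That convergence is due to Petersen \& M\"uller~\cite[Theorem 1]{petersen}, who establish weak convergence of the sample criterion as a process indexed by $\omega$ and then apply the theory of M-estimators~\cite[Chapter 3.2]{vdvw}.

There are other routes to convergence of the means.
In a totally bounded space, a finite net of candidate means gives a uniform law of large numbers, but such nets are unavailable in general bounded spaces, such as the unit ball of $\ell^2$.
In bounded separable spaces, one can combine weak convergence of empirical measures~\cite{varadarajan} with Ranga Rao's theorem on equicontinuous classes~\cite{rao}.
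Alternatively, one can use Wasserstein convergence of empirical measures, as Pollard did for $k$-means~\cite{pollard}.
Sch\"otz~\cite{schotz} and Jaffe~\cite{jaffe} prove strong laws for possibly non-unique means from compactness or weak compactness of bounded sets.

We use none of these results, but we borrow ideas from them.
Approximation by finitely many cells is classical and underlies~\cite{rao}, and comparing root mean square distances by the triangle inequality is familiar from quantization~\cite{pollard}.
The use of a well separated minimum is standard~\cite{vdvw}, and replacing sample means by population means in the covariance is the strategy of~\cite{dubey,fout}.
The simplification is that a one-sided, multiplicative comparison of $F_*$ with $F_{*n}$ is enough, and can be proved directly.

\section{Consistency of Fr\'echet Covariance}

We start with that comparison.
It involves only one space, so we drop the subscript $*$.

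\begin{lemma}
\label{lem:round}
Fix $\delta>0$.
Almost surely there is an $N$ such that
\begin{align}
    F(\omega)\leq(1+\delta)\big(F_n(\omega)+\delta\big)+\delta
    \qquad\text{for all } n\geq N \text{ and all } \omega\in\Omega.
\end{align}
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:round}]
For a real function $g$, write $\|g(X)\|=(E[g^2(X)])^{1/2}$ and $\|g(X)\|_n=(\frac1n\sum_{i=1}^n g^2(X_i))^{1/2}$.
Take points $a_1,a_2,\ldots$ whose closure contains $X$ almost surely.
Round $X$ to the nearest of $a_1,\ldots,a_k$, breaking ties by lowest index, and call the result $Y$.
Round each $X_i$ to $Y_i$ in the same way.
As $k$ grows, $d(X,Y)$ decreases to zero almost surely and is at most $d(X,a_1)$.
By dominated convergence we can fix $k$ with $\|d(X,Y)\|<\delta$.

By the strong law of large numbers, almost surely, for all large $n$ we have $\|d(X,Y)\|_n<\delta$ and
\begin{align}
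    P(Y=a)\leq(1+\delta)^2\,\frac{\#\{i\leq n:Y_i=a\}}{n}
    \qquad\text{for each } a\in\{a_1,\ldots,a_k\}.
    \label{eq:freq}
\end{align}
(When $P(Y=a)=0$ this is trivial.)
For such $n$ and any $\omega$, multiply \eqref{eq:freq} by $d^2(a,\omega)$ and sum over $a$ to get $\|d(Y,\omega)\|\leq(1+\delta)\|d(Y,\omega)\|_n$.
The triangle inequality now gives
\[
    F(\omega)\leq\|d(Y,\omega)\|+\delta
    \leq(1+\delta)\|d(Y,\omega)\|_n+\delta
    \leq(1+\delta)\big(F_n(\omega)+\delta\big)+\delta. \qedhere
\]
\end{proof}

The theorem needs one assumption on the means:
\begin{enumerate}
    \item[A.1] For $*\in\{s,s'\}$, the means $\mu_*$ and $\hat\mu_*$ exist, and $\inf_{d(\omega,\mu_*)>\epsilon}F_*(\omega)>F_*(\mu_*)$ for every $\epsilon>0$.
\end{enumerate}
This is Assumption A.1 of~\cite{fout}, except that we do not ask the sample means to be unique.

\begin{theorem}[Consistency]
\label{thm:main}
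If A.1 holds, then $\widehat\sigma_{ss'}\rightarrow\sigma_{ss'}$ almost surely as $n\rightarrow\infty$, and hence in probability.
\end{theorem}

Appendix~\ref{app:proof} deduces this from the lemma.
Theorem 1 of~\cite{fout} is the statement about convergence in probability for bounded spaces.
We may take $s=s'$, so the whole Fr\'echet covariance matrix of finitely many random objects converges, including its diagonal.

\section{Conclusions}

We proved consistency of the sample Fr\'echet covariance, and along the way that of the sample means, using no limit theorems beyond dominated convergence and the real strong law.
Because the data are rounded and the candidate means are not, there is no need to cover the space, to confine the sample means to a bounded set, or to prove convergence of a process or of empirical measures.

Removing boundedness has a concrete use.
The first simulation scenario of~\cite{fout} draws distributions $N(a,1)$ with $a$ Gaussian, and these are unbounded in the Wasserstein metric.
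That family is isometric to $\mathbb{R}$, so $F^2(\omega)=F^2(\mu)+d^2(\omega,\mu)$ and Theorem~\ref{thm:main} applies.
Our argument gives no rate of convergence, and does not address the asymptotic normality suggested in~\cite{fout}.

\appendix

\section{Non-Separable Metric Spaces}
\label{app:sep}

This appendix concerns only the convention of Section~\ref{sec:review}, and is not used in the proof.

Marczewski \& Sikorski~\cite{marczewski} showed that a Borel probability measure on a metric space $\Omega$ is concentrated on a separable subset, unless there is a probability measure defined on all subsets of $\Omega$ and vanishing on points.
The usual axioms of set theory (ZFC), if consistent, cannot prove that any set carries such a measure.
They therefore cannot produce a Borel distribution that violates the convention.

On the other hand, boundedness and A.1 do not suffice if one asks only that distances be measurable.
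Let $\Omega_s$ consist of the points of $[0,1]$, a point $\mu_s$, and a point $\omega_A$ for each finite nonempty $A\subset[0,1]$.
Set
\begin{align}
    d^2(x,\mu_s)=3 \quad (x\in[0,1]),
    \qquad
    d^2(x,\omega_A)=2-1/|A| \quad (x\in A),
\end{align}
and put all other pairs of distinct points at distance $2$.
This is a metric because all nonzero distances lie in $[1,2]$.
Let $X_s$ be uniform on $[0,1]$.
Then $F_s^2$ equals $3$ at $\mu_s$ and $4$ elsewhere.

The observations are almost surely distinct.
If $A$ contains $m$ of the first $n\geq2$, then
\begin{align}
    nF_{sn}^2(\omega_A)=4n-2m-m/|A|\geq2n-1,
\end{align}
with equality exactly when $A=\{X_{s1},\ldots,X_{sn}\}$.
The point $\mu_s$ gives $3n$, and points of $[0,1]$ give at least $4n-4$.
So the sample mean is unique, and is at distance $\sqrt{2-1/n}$ from each observation.
Let $X_{s'}$ be the same uniform variable in $[0,1]$ with its usual metric.
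Then A.1 holds, but $\widehat\sigma_{ss'}\rightarrow\sqrt2/4$ while $\sigma_{ss'}=\sqrt3/4$.

If Lebesgue measure extends to all subsets of $[0,1]$, using the extension as the distribution of $X_s$ makes this example Borel.
Solovay~\cite{solovay} showed that such an extension is consistent with ZFC, provided a measurable cardinal is.
Under that proviso, the theorem for Borel distributions cannot be proved in ZFC with the convention omitted.

\section{Proof of Consistency (Theorem \ref{thm:main})}
\label{app:proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
All limits below hold almost surely.
In each space, minimality of the sample mean and the strong law give
\begin{align}
    F_{*n}(\hat\mu_*)\leq F_{*n}(\mu_*)\rightarrow F_*(\mu_*).
    \label{eq:min}
\end{align}
Taking $\omega=\hat\mu_*$ in Lemma~\ref{lem:round}, for $\delta=1,\frac12,\frac13,\ldots$, we obtain $\limsup_n F_*(\hat\mu_*)\leq F_*(\mu_*)$.
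By A.1, this forces $r_*=d(\hat\mu_*,\mu_*)\rightarrow0$.

Now replace $\hat\mu_s$ by $\mu_s$ in $\widehat\sigma_{ss'}$, and then $\hat\mu_{s'}$ by $\mu_{s'}$.
Each replacement changes one factor of every summand by at most $r_*$, and the average of the other factor is at most its root mean square.
Hence, using \eqref{eq:min},
\begin{align}
    \Big|\widehat\sigma_{ss'}-\frac1n\sum_{i=1}^n d(X_{si},\mu_s)\,d(X_{s'i},\mu_{s'})\Big|
    \leq r_s\,F_{s'n}(\hat\mu_{s'})+r_{s'}\,F_{sn}(\mu_s)\rightarrow0.
\end{align}
The summands on the left are independent and identically distributed with mean $\sigma_{ss'}\leq F_s(\mu_s)F_{s'}(\mu_{s'})<\infty$.
Their average tends to $\sigma_{ss'}$ by the strong law, and therefore so does $\widehat\sigma_{ss'}$.
\end{proof}

\end{document}
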